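# SHARP STABILITY BOUNDS FOR SYMMETRIC LINEAR SYSTEMS THAT ARE POSITIVE IN AVERAGE

Claude

*Autonomous unpublished manuscript*

*Abstract*—The system $\dot p=-A(t)p$, $p\in R^n$, is considered, where $A(t)\le bI$ is symmetric, possibly indefinite, and has mean at least $\nu I>0$ on every interval of length $L$. Such a system can be unstable. Its worst Lyapunov exponent is shown to be $L^{-1}\ln G_n(c)-b$, where $c=(b-\nu)L$. As $n\to\infty$, the gain $G_n(c)$ tends to $(2+c)/(2-c)$ for $c<2$, is equivalent to $2\pi n$ for $c=2$, and has order $e^{\pi n\cot(\pi/c)}$ for $c>2$. Hence the boundary of stability in all dimensions is $c=2\tanh(bL/2)$. If the mean is at least $\nu I$ on all longer intervals too, a second threshold $c_*\in[\ln2,\,6/5]$ appears: the full decay rate $\nu$ is guaranteed for $c<c_*$, and it fails in some dimension for $c>c_*$.

## I. INTRODUCTION

A feedback gain may have the wrong sign in some directions at every instant and still have the right sign on average. For such gains Efimov and Fradkov [1] use the condition of *positivity in average* (PA), a sign-indefinite counterpart of persistency of excitation. Their PA lemma [1, Lemma A2] states that if a symmetric matrix $A(t)$ is bounded from below and has mean at least $\nu I$ on long intervals, then the solutions of $\dot p=-A(t)p$ decay with the rate $\nu$.

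The proof represents the transition matrix as $\exp(-\int A)$. This is valid for commuting values of $A$, in particular in the scalar case that is relevant to the pendulum in [1]. For general matrices the conclusion is false (the uniting control theorems of [1] do not depend on it). It is natural to ask what positivity in average does guarantee without commutativity, and when the rate $\nu$ survives.

For positive semidefinite $A$ much is known. If $a_1I\le\int_t^{t+L}A\le a_2I$, the system is exponentially stable [2], and the upper bound cannot be dropped [3]. The closest work is that of Chitour, Mason and Prandi [4]. It locates the worst decay rate between constant multiples of $a_1/((1+na_2^2)L)$ and $a_1/((1+a_2^2)L)$. In that setting $|p|$ cannot increase.

For indefinite matrices, averaging gives stability if the gain is small or the variation is fast [5]. Computable sufficient bounds on the period of a switched system were obtained in [6] and, recently, in [7]. They cover nonsymmetric modes and depend on the sizes of the modes and of their commutators. We are not aware of an exact stability boundary for the PA class, or of a sharp description of its dependence on the dimension.

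In this paper both are obtained when the mean is bounded on windows of a fixed length. When it is bounded on all long windows, we characterize the threshold below which the rate claimed in [1] is correct. The hypothesis needed is a bound on $A$ from *above*. No pointwise bound from below is used.

Section II gives an example of instability. The theorems are proved in Section III and applied to periodic switching in Section IV. Three auxiliary lemmas are placed in the Appendix.

## II. MOTIVATING EXAMPLE

We use a rotating matrix, as in the classical example of Markus and Yamabe [8]. For $a,b,\omega>0$ let

$$A(t)=bI-(a+b)\,v(t)v(t)^T,\qquad v=(\cos\omega t,\sin\omega t)^T,\quad v_\perp=(-\sin\omega t,\cos\omega t)^T .$$

The eigenvalues of $A(t)$ are $-a$ and $b$, and

$$\int_t^{t+\ell}A(s)\,ds\ge\Big(\frac{b-a}{2}\,\ell-\frac{a+b}{2\omega}\Big)I. \tag{1}$$

In the coordinates $p=q_1v+q_2v_\perp$ the equation $\dot p=-Ap$ becomes $\dot q_1=aq_1+\omega q_2$, $\dot q_2=-\omega q_1-bq_2$. For $a+b\ge2\omega$ its largest exponent is

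$$\frac{a-b}{2}+\sqrt{\frac{(a+b)^2}{4}-\omega^2}. \tag{2}$$

Take $a=2$, $b=8$, $\omega=3$. The right side of (1) is at least $\ell I$ for all $\ell\ge1$, so the PA lemma of [1] predicts decay like $e^{-t}$. However, $p(t)=e^{t}(3v-v_\perp)$ is a solution.

More generally, fix any $a,\nu,L>0$ and put $\omega=2/L$. For $b\ge3a+4\nu$ the mean of $A$ is at least $\nu I$ on all intervals of length $\ell\ge L$. As $b\to\infty$, the exponent (2) tends to $a$, which is the largest value allowed by the inequality $A\ge-aI$ alone. Thus, without an upper bound on $A$, positivity in average does not improve the worst exponent at all.

## III. MAIN RESULT

Consider the system

$$\dot p=-A(t)p+d(t),\qquad p\in R^n,\quad t\ge0, \tag{3}$$

where $d$ is essentially bounded, with supremum norm $\|d\|$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and the $L_2$ norm by $\|\cdot\|_2$. Symmetric matrices are compared as quadratic forms. We write $\operatorname{sinc}x=\sin x/x$. The *exponent* of (3) is $\limsup_{t\to\infty}t^{-1}\ln|\Phi(t,0)|$, where $\Phi$ is the transition matrix.

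**Definition 1.** *Let $L,\nu>0$. The function $A$ is $(L,\nu)$–PA if*

$$\int_t^{t+\ell}A(s)\,ds\ge\nu\ell I \tag{4}$$

*for all $t\ge0$ and $\ell\ge L$. It is weakly $(L,\nu)$–PA if (4) holds for all $t\ge0$ and $\ell=L$.* □

The first property is the one used in [1]. The second has the form of the usual excitation condition.

**Assumption 1.** *The function $A$ is symmetric and locally integrable, and $A(t)\le bI$ for all $t\ge0$, where $b>\nu$.* □

Put

$$c=(b-\nu)L,\qquad C(t)=bI-A(t)\ge0,\qquad y=e^{bt}p.$$

For $d=0$, equation (3) and inequality (4) become

$$\dot y=C(t)y,\qquad \int_t^{t+\ell}C(s)\,ds\le\frac{c\,\ell}{L}\,I. \tag{5}$$

**Definition 2.** *The gain $G_n(c)$ is the supremum of $|y(1)|/|y(0)|$ over the nonzero solutions of $\dot y=C(t)y$ in $R^n$, where $C\ge0$ is integrable on $[0,1]$ and $\int_0^1C\le cI$.* □

A change of time shows that the length of the interval is immaterial. The gain is nondecreasing in $n$, and $e^c\le G_n(c)\le e^{nc}$ because $|C|\le\operatorname{tr}C$.

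It suffices to consider continuous positive definite $C$. Indeed, periodic mollification followed by a convex combination with $cI$ preserves the constraints, and the transition matrix depends continuously on $C\in L_1$.

**Theorem 1.** *For fixed $c>0$ the following statements hold.*

1) *If $c<2$, then $G_n(c)\le\dfrac{2+c}{2-c}$ for all $n$, and $G_n(c)\to\dfrac{2+c}{2-c}$ as $n\to\infty$.*

2) *$G_n(2)\le\sqrt{1+\pi^2(2n+1)^2}$ for all $n$, and $G_n(2)/n\to2\pi$ as $n\to\infty$.*

3) *If $c>2$, then $\ln G_n(c)=\pi n\cot(\pi/c)+O(1)$ as $n\to\infty$.*

**Proof.** All lower bounds use the same family. For odd $n=2N+1$ let

$$\xi(t)=(1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots,\sqrt2\cos2\pi Nt,\sqrt2\sin2\pi Nt)^T, \tag{6}$$

$$k_n(\lambda)=\frac1\lambda+2\sum_{j=1}^N\frac{\lambda}{\lambda^2+4\pi^2j^2},\qquad\lambda>0 .$$

Discrete harmonic frames of this kind were used by Recht and Ré [9] to make ordered matrix products large. Since $\int_0^1\xi\xi^T=I$, Lemma A2 gives

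$$c\,k_n(\lambda)\ge1\ \Rightarrow\ G_n(c)\ge e^{\lambda}. \tag{7}$$

*Part 1.* Let $|y(0)|=1$ and $|y(1)|=g>1$. For every unit vector $v$, the Cauchy–Schwarz inequality yields

$$\langle v,y(1)-y(0)\rangle^2\le\int_0^1\langle Cv,v\rangle\,dt\int_0^1\langle Cy,y\rangle\,dt\le\frac c2\,(g^2-1).$$

Hence $(g-1)^2\le\frac c2(g^2-1)$, that is, $g\le(2+c)/(2-c)$.

Conversely, $k_n(\lambda)\to\frac12\coth(\lambda/2)$ as $n\to\infty$. This limit exceeds $1/c$ whenever $1<e^\lambda<(2+c)/(2-c)$, so (7) proves the convergence.

*Part 2, upper bound.* Apply Lemma A1 with $\psi=\sin(\pi t/2)$ and $\chi=\cos(\pi t/2)$. Its kernel is $\pi/2$ times the Dirichlet Green function of $-d^2/dt^2-\pi^2/4$ on $[0,1]$. Therefore

$$\mu_j=\frac1{2\pi(j^2-1/4)},\qquad \sum_{j=1}^n\mu_j=\frac1\pi-\frac1{\pi(2n+1)} .$$

Also $\int_0^1\psi\chi=1/\pi$ and $\|\psi\|_2\|\chi\|_2=1/2$. The lemma gives $\sqrt{G_n(2)^2-1}\le\pi(2n+1)$.

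*Part 2, lower bound.* Fix a smooth nonzero $\varphi\ge0$ with compact support in $(0,1)$, and put $\psi(t)=\int_0^t\varphi$. Fix a 1-periodic trigonometric polynomial $h$ with $h>\varphi$ on $[0,1]$.

We have $\langle\xi(t),\xi(s)\rangle=D(t-s)$, where $D(t)=1+2\sum_{j\le N}\cos2\pi jt$. Integrate $D$ twice from zero and use the Fourier series of $t(1-t)/2$. On $[0,1]$ this gives

$$D_2(t)=\frac{t^2}2+\sum_{j\le N}\frac{1-\cos2\pi jt}{2\pi^2j^2}=\frac t2-\varepsilon_n+E_n(t),$$

$$\varepsilon_n=\sum_{j>N}\frac1{2\pi^2j^2}\sim\frac1{\pi^2n},\qquad E_n(t)=\sum_{j>N}\frac{\cos2\pi jt}{2\pi^2j^2},\qquad\|E_n\|_2=O(n^{-3/2}).$$

Since $\psi(0)=\psi'(0)=0$, two integrations by parts give, uniformly on $[0,1]$,

$$\int_0^tD(t-s)\psi(s)\,ds=\int_0^tD_2(t-s)\psi''(s)\,ds=\frac{\psi(t)}2-\varepsilon_n\varphi(t)+O(n^{-3/2}).$$

For large $n$ there is $y_0$ with $\langle\xi(t),y_0\rangle=\varepsilon_nh(t)$ and $|y_0|=\varepsilon_n\|h\|_2$. Set $y(t)=y_0+\int_0^t\psi\xi$. Then, for large $n$,

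$$\langle\xi,y\rangle=\psi/2+\varepsilon_n(h-\varphi)+O(n^{-3/2})>\psi/2\quad\text{on }[0,1].$$

Thus $\dot y=Cy$ with $C=\psi\,\xi\xi^T/\langle\xi,y\rangle$. Here $0\le C\le2\xi\xi^T$, so $\int_0^1C\le2I$. By Parseval's identity, $|y(1)|\to\|\psi\|_2$. Using monotonicity for even $n$, we obtain

$$\liminf_{n\to\infty}G_n(2)/n\ge\pi^2\|\psi\|_2/\|h\|_2 .$$

Let $h\to\varphi$ uniformly, and then let $\varphi\to\cos(\pi t/2)$ in $L_2$. The right side tends to $\pi^2\cdot2/\pi=2\pi$.

*Part 3.* Put

$$S_n(\lambda)=\sum_{j=1}^n\frac{\lambda}{\lambda^2+\pi^2j^2},\qquad F_n(\lambda)=\lambda\,(1-cS_n(\lambda)).$$

Apply Lemma A1 with $\psi=\sinh\lambda t$ and $\chi=\sinh\lambda(1-t)$. The kernel is $\lambda\sinh\lambda$ times the Dirichlet Green function of $-d^2/dt^2+\lambda^2$, so $\sum_{j\le n}\mu_j=S_n(\lambda)\sinh\lambda$. Moreover,

$$\int_0^1\psi\chi\ge\frac{\sinh\lambda}2\Big(1-\frac1\lambda\Big),\qquad\|\psi\|_2\|\chi\|_2\le\frac{\sinh\lambda\cosh\lambda}{2\lambda}.$$

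Consequently,

$$\sqrt{G_n(c)^2-1}\;\big(F_n(\lambda)-1\big)\le\sqrt{2c}\,\cosh\lambda. \tag{8}$$

Comparison of $S_n$ with an integral gives $F_n^0\le F_n\le F_n^0+c$, where

$$F_n^0(\lambda)=\lambda\Big(1-\frac c\pi\arctan\frac{\pi n}\lambda\Big).$$

Let $\alpha=\pi\cot(\pi/c)$ and $\gamma=c\alpha/(\alpha^2+\pi^2)$. Both are positive. Since $F_n^0(\alpha n)=0$, Taylor's formula gives $F_n^0(\alpha n+s)\to\gamma s$ for each fixed $s$.

For $\lambda=\alpha n+3/\gamma$ and large $n$ we have $F_n(\lambda)\ge2$, and (8) gives $\ln G_n(c)\le\alpha n+O(1)$.

For $\lambda=\alpha n-(c+1)/\gamma$ and large $n$ we have $F_n(\lambda)<0$, that is, $cS_n(\lambda)>1$. For odd $n$, termwise comparison gives $k_n\ge S_n$. Now (7) and monotonicity give $\ln G_n(c)\ge\alpha n-O(1)$. ∎

Denote by $\Lambda_n^w$ the supremum of the exponents of (3) in $R^n$ over all weakly $(L,\nu)$–PA functions satisfying Assumption 1. Denote by $\Lambda_n$ the same supremum over $(L,\nu)$–PA functions.

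**Theorem 2.** *For every $n$,*

$$\Lambda_n^w=L^{-1}\ln G_n(c)-b. \tag{9}$$

*If $A$ is weakly $(L,\nu)$–PA and satisfies Assumption 1, then $|\Phi(t,s)|\le G_n(c)\,e^{\Lambda_n^w(t-s)}$ for $t\ge s\ge0$. Further, for $n\ge2$ and $0<\eta<1$,*

$$\max\Big\{c,\ \frac{\ln G_n(c)}2,\ \frac{\ln(\eta\,G_{\lfloor n/2\rfloor}(c))}{1+\eta}\Big\}\le L(\Lambda_n+b)\le\ln G_n(c). \tag{10}$$

**Proof.** Divide $[s,t]$ into at most $1+(t-s)/L$ intervals of length at most $L$. By (5), the norm of $y$ grows by at most the factor $G_n(c)$ on each of them. This proves the estimate for $\Phi$ and the upper bounds in (9), (10).

For the lower bounds fix $\delta>0$ and $1<g<G_n(c)$. Given a nonzero state $y$, rescaling of time and orthogonal conjugation provide a *pulse*. This is a bounded $C\ge0$ on an interval of length $\delta$, with $\int C\le cI$, which multiplies $|y|$ by at least $g$. We apply pulses successively and set $C=0$ in the gaps between them.

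If the gaps have length $L$, an interval of length $L$ overlaps at most one pulse. Then $A$ is weakly PA and its exponent is at least $\ln g/(L+\delta)-b$. Letting $\delta\to0$ and $g\to G_n(c)$ proves (9).

The first term in (10) comes from $A=\nu I$. For the second, use gaps of length $2L$. An interval overlapping $j\ge2$ pulses has length at least $2(j-1)L\ge jL$, so (5) holds for all $\ell\ge L$.

For the third term, we may assume $n=2m$, padding $C$ with zeros if necessary. Let the $i$th pulse act in an $m$-dimensional subspace $V_i$ with orthogonal projector $P_i$. Its integral is at most $cP_i$, and it multiplies $|P_iy|$ by at least $g$, where now $1<g<G_m(c)$. After this pulse choose an isometry $J:V_i\to V_i^\perp$ and put

$$V_{i+1}=\{\eta v\pm\sqrt{1-\eta^2}\,Jv:\ v\in V_i\}.$$

For one of the two signs,

$$|P_{i+1}y|=|\eta P_iy\pm\sqrt{1-\eta^2}\,J^Ty|\ge\eta|P_iy|.$$

With that sign, every cycle gains at least the factor $\eta g$. The eigenvalues of $P_i+P_{i+1}$ are $1\pm\eta$.

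Take gaps of length $(1+\eta)L$. An interval overlapping $j\ge2$ pulses has length at least $(j-1)(1+\eta)L$. The integral of $C$ over it is at most $c\lceil j/2\rceil(1+\eta)I\le c(j-1)(1+\eta)I$. Hence $A$ is PA, and passing to the limit in $\delta$ and $g$ completes the proof. ∎

By Theorem 1, both $\Lambda_n^w$ and $\Lambda_n$ are bounded in $n$ for $c<2$. Both are equivalent to $L^{-1}\ln n$ for $c=2$, and both have order $n$ for $c>2$.

**Corollary 1.** *Let $A$ be weakly $(L,\nu)$–PA and satisfy Assumption 1. If*

$$(b-\nu)L<2\tanh(bL/2), \tag{11}$$

*then in every dimension, for $t\ge t_0\ge0$,*

$$|p(t)|\le\frac{2+c}{2-c}\Big(e^{-\kappa(t-t_0)}|p(t_0)|+\frac{\|d\|}\kappa\Big),\qquad\kappa=b-\frac1L\ln\frac{2+c}{2-c}>0 .$$

*No larger rate is valid in all dimensions. If (11) is strictly reversed, the class contains a system with positive exponent.*

**Proof.** Inequality (11) is equivalent to $c<2$ together with $\ln\frac{2+c}{2-c}<bL$. Apply Theorems 1 and 2 and variation of constants. ∎

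The rate $\kappa$ is always smaller than $\nu$. Using (4) for all $\ell\ge L$ can remove this loss entirely. Whether it does is decided by a scalar extremal problem.

**Definition 3.** *A number $c>0$ is admissible if there is a probability measure $\rho$ on $[c,\infty)$ such that*

$$\int\operatorname{sinc}^2(\omega\ell/2)\,d\rho(\ell)\ge\frac1{1+\omega^2}\qquad\text{for all }\omega\in R. \tag{12}$$

*The supremum of the admissible numbers is denoted by $c_*$.* □

Lemma A3 shows that $\ln2\le c_*\le6/5$.

**Theorem 3.** *Let $c=(b-\nu)L<c_*$. If $A$ is $(L,\nu)$–PA and satisfies Assumption 1, then in every dimension, for $t\ge t_0\ge0$,*

$$|p(t)|\le\frac{17}{1-(c/c_*)^2}\Big(e^{-\nu(t-t_0)}|p(t_0)|+\frac{\|d\|}\nu\Big). \tag{13}$$

*If $c>c_*$, then in some dimension there is a smooth bounded $(L,\nu)$–PA function satisfying Assumption 1 whose exponent is larger than $-\nu$.*

**Proof.** Rescale time so that $b-\nu=1$. Then $L=c$, and PA means that $\int_t^{t+\ell}C\le\ell I$ for all $\ell\ge c$.

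*The case $c<c_*$.* We average quadratic constraints and pass to the frequency domain, as in the method of [10]. It suffices to treat $d=0$ and $t_0=0$. The function $x=e^{\nu t}p$ satisfies $\dot x=-x+Cx$, $x(0)=x_0$.

Fix $T>0$ and replace $C$ by zero outside $[0,T]$. The integral bound on $C$ then holds on the whole real line. Put $f=Cx$ and $r=\langle Cx,x\rangle$, both equal to zero outside $[0,T]$. As in Part 1 of Theorem 1, the Cauchy–Schwarz inequality gives

$$\Big|\frac1\ell\int_t^{t+\ell}f\Big|^2\le\frac1\ell\int_t^{t+\ell}r,\qquad\ell\ge c.$$

Integrate over $t\in R$ and use Plancherel's theorem. With $L_2$ norms taken on $[0,\infty)$,

$$\frac1{2\pi}\int\operatorname{sinc}^2(\omega\ell/2)\,|\hat f(\omega)|^2d\omega\le\int r=\|x\|_2^2-\frac12|x_0|^2 . \tag{14}$$

Take an admissible $c'>c$ with measure $\rho$, and let $\theta=c/c'$. Write (14) for the length $\theta\ell$ and integrate with respect to $\rho$. By (12), the resulting weight is at least

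$$\frac1{1+\theta^2\omega^2}\ge\frac1{1+\omega^2}+(1-\theta^2)\frac{\omega^2}{(1+\omega^2)^2}.$$

Define $u,z$ by $\dot u=-u+f$, $\dot z=-z+u$, $u(0)=z(0)=0$. We have obtained

$$\|u\|_2^2+(1-\theta^2)\|\dot z\|_2^2\le\|x\|_2^2-\tfrac12|x_0|^2 .$$

Since $x=u+e^{-t}x_0$ and $|u|$ does not increase after $T$, it follows that

$$(1-\theta^2)\|\dot z\|_2^2\le2\int_0^\infty e^{-t}\langle u,x_0\rangle\,dt\le2|x_0|\,U_T,\qquad U_T=\max_{[0,T]}|u| .$$

For $\tau\ge0$ we have $\dot z(T+\tau)=(v-\tau u(T))e^{-\tau}$ with $v=u(T)-z(T)$. Therefore

$$\|\dot z\|_2^2\ge\tfrac12\big|v-\tfrac12u(T)\big|^2+\tfrac18|u(T)|^2,$$

and hence $(1-\theta^2)|u(T)|^2\le16|x_0|U_T$.

The truncation does not change $u$ on $[0,T]$, so this inequality holds for every $T$ along the original solution. Maximizing over smaller values of $T$ gives $U_T\le16|x_0|/(1-\theta^2)$. Thus $|x(T)|\le17|x_0|/(1-\theta^2)$. Letting $c'\to c_*$ and using variation of constants, we get (13).

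*The case $c>c_*$.* The functions

$$\phi_\omega(\ell)=\operatorname{sinc}^2(\omega\ell/2)-\frac1{1+\omega^2},\qquad\omega>0,$$

are continuous on the compact interval $[c,\infty]$. Suppose their convex hull contains no strictly negative function. Separating it from the open cone of such functions, we obtain a probability measure $\rho$ on $[c,\infty]$ with $\int\phi_\omega\,d\rho\ge0$ for all $\omega>0$. Moving the mass at $\infty$ to the point $c$ preserves these inequalities. Then $c$ is admissible, a contradiction.

Hence there are finitely many $\omega_j>0$ and $m_j>0$ with $\sum m_j=1$, and numbers $\beta,\varepsilon\in(0,1)$, such that

$$\sup_{\ell\ge c}\sum_jm_j\operatorname{sinc}^2(\omega_j\ell/2)\le(1-\varepsilon)\beta,\qquad\beta<\sum_j\frac{m_j}{1+\omega_j^2}. \tag{15}$$

Let $\zeta(t)$ be the unit vector with components $\sqrt{m_j}\cos\omega_jt$, $\sqrt{m_j}\sin\omega_jt$. Put $\xi=(\sqrt{1-\varepsilon\beta},\sqrt\varepsilon\,\zeta^T)^T$ and $C=\xi\xi^T$. Denote by a bar the mean over an interval of length $\ell\ge c$. Then

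$$I-\bar C\ge\begin{pmatrix}\varepsilon\beta&-\sqrt{\varepsilon(1-\varepsilon\beta)}\,\bar\zeta^T\\-\sqrt{\varepsilon(1-\varepsilon\beta)}\,\bar\zeta&(1-\varepsilon)I\end{pmatrix}\ge0 .$$

The last inequality follows by the Schur complement, because $|\bar\zeta|^2=\sum m_j\operatorname{sinc}^2(\omega_j\ell/2)\le(1-\varepsilon)\beta$. So $A=bI-C$ is PA.

For this $\xi$, the function of Lemma A2 is

$$k(\lambda)=\frac{1-\varepsilon\beta}\lambda+\varepsilon\sum_j\frac{m_j\lambda}{\lambda^2+\omega_j^2}.$$

By (15), $k(1)>1$. Since $k(\lambda)\to0$ as $\lambda\to\infty$, we have $k(\lambda)=1$ for some $\lambda>1$. By Lemma A2 the exponent of (3) is at least $\lambda-b>-\nu$. ∎

The same constant decides when arbitrarily small positivity in average suffices for stability.

**Corollary 2.** *Fix $b,L>0$. The following are equivalent:*

1) *$bL\le c_*$;*

2) *for every $n$ and every $\nu\in(0,b)$, the system $\dot p=-A(t)p$ is exponentially stable whenever $A$ is $(L,\nu)$–PA and satisfies Assumption 1.*

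**Proof.** If $bL\le c_*$, then $c<c_*$ and (13) applies. Otherwise fix $c_0\in(c_*,bL)$, and take $C$ and $\lambda>1$ constructed above for $c_0$. For small $\nu$, the function $A(t)=bI-(b-\nu)C((b-\nu)t)$ is $(L,\nu)$–PA, and its exponent is at least $(b-\nu)\lambda-b>0$. ∎

## IV. APPLICATION TO PERIODIC SWITCHING

Let $A(t)$ switch with period $T$ among symmetric modes $A_i\le bI$. Suppose that its mean over a period is at least $\nu I$, where $0<\nu<b$. Then $A$ is weakly $(T,\nu)$–PA. Let $T^*$ be the unique positive root of

$$(b-\nu)T^*=2\tanh(bT^*/2).$$

By Corollary 1, the system is exponentially stable for all $T<T^*$. This bound does not depend on the dimension, the number or order of the modes, their commutators, or the size of their negative eigenvalues.

The bound is exact for this class. If $T>T^*$, there are $\lambda>bT$ and an odd $n$ with $(b-\nu)T\,k_n(\lambda)\ge1$. With $\xi$ from (6), the $T$-periodic matrix

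$$A(t)=bI-\frac{\xi(t/T)\,\xi(t/T)^T}{T\,k_n(\lambda)} \tag{16}$$

has mean at least $\nu I$. By Lemma A2 it has the Floquet multiplier $e^{\lambda-bT}>1$. Replace $A$ by its means on the cells of a fine partition of the period. This preserves both constraints and, by continuity of the monodromy matrix, the instability.

For fixed $b$ and $\nu\to0$ we have $T^*\sim\sqrt{12\nu/b^3}$. For comparison, a splitting certificate of the form $e^{-\nu T}+KT^2<1$ with fixed $K>0$, as in [7, Theorem 3], requires $T<\nu/K$. Thus symmetry of the modes allows periods of order $\sqrt\nu$ in place of $\nu$.

For example, let $b=3$ and $\nu=1$, so that $T^*\approx0.859$. At $T=1$ we have $c=2$, and stability depends on the dimension. Every planar system of the class is stable, since $G_2(2)\le\sqrt{1+25\pi^2}<e^3$. On the other hand, $k_7(3)\approx0.5095>1/2$, so (16) gives an unstable system in $R^7$.

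## V. CONCLUSION

For symmetric matrices bounded from above, the effect of noncommutativity on positivity in average is governed by the number $c=(b-\nu)L$. For windows of fixed length, the best dimension-independent rate and the stability boundary have been found explicitly, together with the growth of the worst exponent in the dimension. When all long windows are constrained, the rate $\nu$ holds for $c<c_*$ and can fail for $c>c_*$.

The constant $c_*$ is characterized by (12), but its numerical value is located only within $[\ln2,\,6/5]$. For $c\ge c_*$ we have bounds on $\Lambda_n$ rather than an exact formula like (9).

## APPENDIX

**Lemma A1.** *Let $\psi,\chi$ be continuous on $[0,1]$, with $\psi>0$ on $(0,1]$. Suppose that the integral operator $\Gamma$ with kernel $\psi(\min\{t,s\})\,\chi(\max\{t,s\})$ is positive semidefinite on $L_2[0,1]$, with eigenvalues $\mu_1\ge\mu_2\ge\dots$ Then*

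$$\sqrt{G_n(c)^2-1}\,\Big(\int_0^1\psi\chi\,dt-\frac c2\sum_{j=1}^n\mu_j\Big)\le\sqrt{2c}\,\|\psi\|_2\|\chi\|_2 .$$

**Proof.** Take a continuous positive definite $C$ with $\int_0^1C\le cI$, and a solution with $|y(0)|=1$, $|y(1)|=g>1$. Both sides of the claim are homogeneous in $\psi$, so we may assume $2\|\psi\|_2^2=g^2-1$.

The function $|y|^2$ has a positive derivative. After an increasing $C^1$ change of time, which preserves $\int_0^1C$, we may therefore assume that

$$|y(t)|^2=1+2\int_0^t\psi^2,\qquad\text{that is,}\qquad\langle Cy,y\rangle=\psi^2 .$$

Put $w=Cy/\psi$ for $t>0$. The Cauchy–Schwarz inequality gives $ww^T\le C$, so $\int_0^1ww^T\le cI$. Also $\dot y=\psi w$ and $\langle w,y\rangle=\psi$, whence

$$\psi(t)=\langle w(t),y(0)\rangle+\int_0^t\langle w(t),w(s)\rangle\,\psi(s)\,ds .$$

Multiply by $\chi(t)$, integrate, and symmetrize the double integral:

$$\int_0^1\psi\chi=\int_0^1\chi\,\langle w,y(0)\rangle+\frac12\operatorname{tr}(\Gamma W).$$

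Here $W$ is the operator with kernel $\langle w(t),w(s)\rangle$. The first term on the right is at most $\sqrt c\,\|\chi\|_2$.

The operator $W$ has rank at most $n$ and the same nonzero eigenvalues as $\int_0^1ww^T$. Hence $0\le W\le cP$ for an orthogonal projector $P$ of rank $n$. Ky Fan's maximum principle [11] states that $\operatorname{tr}(\Gamma P)\le\sum_{j\le n}\mu_j$ for every such projector. Therefore

$$\int_0^1\psi\chi-\frac c2\sum_{j\le n}\mu_j\le\sqrt c\,\|\chi\|_2 .$$

Multiply by $\sqrt{g^2-1}=\sqrt2\,\|\psi\|_2$, undo the normalization of $\psi$, and let $g\to G_n(c)$. ∎

The next lemma provides the growing solutions used above.

**Lemma A2.** *Let $m_0,\dots,m_N>0$, and let $\xi(t)$ have the components $\sqrt{m_0}$ and $\sqrt{m_j}\cos\omega_jt$, $\sqrt{m_j}\sin\omega_jt$, $1\le j\le N$. For $\lambda>0$ put*

$$k(\lambda)=\frac{m_0}\lambda+\sum_{j=1}^N\frac{m_j\lambda}{\lambda^2+\omega_j^2}.$$

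*Then $\dot y=k(\lambda)^{-1}\xi\xi^Ty$ has a nonzero solution with $|y(t)|=e^{\lambda t}|y(0)|$. If $\xi$ is 1-periodic, this solution satisfies $y(1)=e^\lambda y(0)$.*

**Proof.** Let $y(t)=\int_{-\infty}^te^{\lambda s}\xi(s)\,ds$, so that $\dot y=e^{\lambda t}\xi$. Since $\langle\xi(t),\xi(s)\rangle=m_0+\sum m_j\cos\omega_j(t-s)$, we get $\langle\xi,y\rangle=e^{\lambda t}k(\lambda)>0$. This proves the equation.

Further, $\xi(t+s)=Q(t)\xi(s)$ with an orthogonal block-rotation matrix $Q(t)$. Hence $y(t)=e^{\lambda t}Q(t)y(0)$. In the periodic case $Q(1)=I$. ∎

**Lemma A3.** *The constant of Definition 3 satisfies $\ln2\le c_*\le6/5$.*

**Proof.** With $d\rho=\ell^2d\sigma$, the conditions of Definition 3 read

$$\int\ell^2d\sigma=1,\qquad H(\omega):=\int(2-2\cos\omega\ell)\,d\sigma(\ell)\ge\frac{\omega^2}{1+\omega^2}. \tag{A1}$$

For $c=\ln2$, let $\sigma$ have density $2e^{-\ell}$ on $[c,2c]$ and an atom of mass $1/4$ at $2c$. Writing $s=c\omega$ and integrating, we find

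$$H(\omega)=1+\sin^2s-\frac{2\cos s-\cos2s-2\omega\sin s\,(1-\cos s)}{1+\omega^2}.$$

Therefore

$$(1+\omega^2)H(\omega)-\omega^2=(1-\cos s+\omega\sin s)^2\ge0 .$$

The right side is $O(\omega^4)$ as $\omega\to0$, which also gives $\int\ell^2d\sigma=1$. Thus $\ln2$ is admissible.

Now let $\sigma$ be supported in $[c,\infty)$ and satisfy (A1). Averaging the inequality over $0\le\omega\le\Omega$ and letting $\Omega\to\infty$ shows that the total mass of $\sigma$ is at least $1/2$.

Take $\omega=2\pi/c$. The elementary inequality $1-\cos s\le3s/4$, $s\ge0$, gives for $\ell\ge c$

$$\ell^2\ge c^2+2c(\ell-c)\ge c^2\Big(1+\frac4{3\pi}(1-\cos\omega\ell)\Big).$$

Integration with respect to $\sigma$ yields

$$1\ge\frac{c^2}2\Big(1+\frac4{3\pi}\cdot\frac{4\pi^2}{4\pi^2+c^2}\Big).$$

For $c=6/5$ the right side exceeds $1.01$. So $6/5$ is not admissible, and neither is any larger number. ∎

## REFERENCES

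[1] D. Efimov, A. L. Fradkov, "Uniting control for finite time stabilization of nonlinear detectable systems," arXiv preprint, 2013.

[2] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[3] N. Barabanov, R. Ortega, A. Astolfi, "Is normalization necessary for stable model reference adaptive control?" *IEEE Trans. Automat. Control*, vol. 50, 2005.

[4] Y. Chitour, P. Mason, D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," *SIAM J. Control Optim.*, vol. 59, 2021; arXiv:2006.02935.

[5] R. L. Kosut, B. D. O. Anderson, I. M. Y. Mareels, "Stability theory for adaptive systems: method of averaging and persistency of excitation," *IEEE Trans. Automat. Control*, vol. 32, 1987.

[6] M. Porfiri, D. G. Roberson, D. J. Stilwell, "Fast switching analysis of linear switched systems using exponential splitting," *SIAM J. Control Optim.*, vol. 47, 2008.

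[7] D. Mallik, N. Chopra, "Commutator-driven stability bounds for periodic switching," *IEEE Control Systems Letters*, 2026; arXiv:2607.05829.

[8] L. Markus, H. Yamabe, "Global stability criteria for differential systems," *Osaka Math. J.*, vol. 12, 1960.

[9] B. Recht, C. Ré, "Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences," arXiv:1202.4184, 2012.

[10] A. Megretski, A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[11] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proc. Natl. Acad. Sci. USA*, vol. 35, 1949.
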